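\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}

\title{Optimal Strategies for a Search Game in Discrete Locations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
A hider occupies one of $n$ boxes, and a searcher inspects boxes until the hider is detected. Each box has its own search time and detection probability, and the searcher pays the hider the expected duration of the search. Clarkson, Lin and Glazebrook proved that both players have optimal strategies, and that the searcher needs to mix at most $n$ search sequences, each of which follows an index rule and resolves all ties by one fixed ordering of the boxes. We give a short, self-contained proof of their theorem. A perturbation of the hider's strategy identifies the orderings that the searcher needs and reduces the problem directly to a finite matrix game.
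\end{abstract}

\section{Introduction}

Two players, a hider and a searcher, play a zero-sum game on $n$ boxes. The hider enters one box and stays there. The searcher then inspects boxes in any order, with repetition allowed. Inspecting box $i$ uses $t_i>0$ units of time and reveals a hider in that box with probability $q_i\in(0,1)$, independently of other inspections. The payoff to the hider is the expected time to detection.

The searcher's problem is classical when the hiding probabilities are known. Blackwell (see \citealp{Matula}) and \citet{Black} showed that a box with the highest current chance of detection per unit time is always a best choice. The sequences produced by this rule are called Gittins search sequences. Ties can recur forever, so a single hiding strategy may have uncountably many of them.

For the game with unit search times, \citet{Bram} showed that the searcher has an optimal strategy. For two boxes with unit search times, \citet{Gittins89} showed that it suffices to mix the two Gittins search sequences that always favour the same box in a tie. The general theorem is due to \citet{CLG}: given any optimal hiding strategy, the searcher can play optimally by mixing at most $n$ Gittins search sequences against it, each resolving all ties by a fixed ordering of the boxes.

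Their proof has two main stages.\footnote{Our description of that proof, and the numbers of its statements, refer to the version of March 2021, arXiv:2103.09310.} The first obtains an optimal search strategy from an auxiliary game, whose set of payoff vectors is shown to be closed by a case analysis of converging hiding strategies and tie-breaking rules (their Lemmas 4 and 5 and Appendix A). The second passes to fixed orderings by determining the extreme points of a convex hull, through exchanges along cycles of ties (their Lemma 9). Later work on computation \citep{CL} and on optimal pure strategies \citep{BLL} quotes the theorem, and the survey of \citet{Lidbetter} places the existence proof beyond its scope. We know of no independent proof.

The contribution of this paper is a proof of the whole theorem that needs neither stage. Let $\bp^*$ be an optimal hiding strategy, and move it slightly towards any other hiding strategy $\bx$. The move cannot help the hider, so a best response to the perturbed strategy holds $\bx$ to at most the payoff guaranteed by $\bp^*$. As the perturbation vanishes, its only remaining effect on the index rule is to resolve ties in favour of larger $x_i/p_i^*$, and this is one fixed ordering of the boxes. Hence every $\bx$ is answered by one of at most $n!$ sequences, and the minimax theorem for matrices applies.

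Several ingredients have earlier sources. As reported by \citet{CL}, both \citet{Bram} and \citet{GR} suggested using best responses to perturbations of $\bp^*$ to estimate a search strategy, without a guarantee of accuracy. Our limiting argument is of the kind used by \citet{Danskin} to differentiate a minimum, and the link between perturbation and lexicographic tie-breaking is familiar from linear programming \citep{Charnes}. The final reduction to $n$ sequences is taken from \citet{CLG}. For the wider literature on search games, see \citet{AG} and \citet{Lidbetter}.

Section~\ref{sec:model} defines the game and derives the index rule. Section~\ref{sec:exist} proves the theorem. Section~\ref{sec:properties} recovers the convex hull lemma of \citet{CLG} as a by-product, and Section~\ref{sec:conclusion} concludes.

\section{Model and Preliminaries}\label{sec:model}

Denote the game by $G$. A \emph{hiding strategy} is an element $\bp=(p_1,\ldots,p_n)$ of the simplex $\Delta$ of probability vectors. A \emph{search sequence} is an element $\xi$ of $\cC\equiv\{1,\ldots,n\}^\infty$, and a \emph{search strategy} $\eta$ is a countable mixture of search sequences. Let $V_i(\xi)\in(0,\infty]$ be the expected time that $\xi$ takes to detect a hider in box $i$. Put $V_i(\eta)\equiv\sum_\xi\eta(\xi)V_i(\xi)$ and $V\equiv(V_1,\ldots,V_n)$. With the convention $0\cdot\infty=0$, define
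\[
v(\bp,\xi)\equiv\sum_{i=1}^n p_iV_i(\xi),\qquad
v(\bp)\equiv\inf_{\xi\in\cC}v(\bp,\xi),\qquad
v^*\equiv\sup_{\bp\in\Delta}v(\bp).
\]
A hiding strategy $\bp$ is optimal if $v(\bp)=v^*$. For any $\eta$ and $\bp$ we have $\max_iV_i(\eta)\geq\sum_ip_iV_i(\eta)\geq v(\bp)$, so $\max_iV_i(\eta)\geq v^*$. Therefore, if we find $\eta$ with $V_i(\eta)\leq v^*$ for all $i$, then $G$ has value $v^*$ and $\eta$ is optimal.

\begin{definition}\label{def:index}
Against $\bp\in\Delta$, the \emph{index} of box $i$ once it has been searched $m\geq0$ times is
\[
g_{i,m}(\bp)\equiv\frac{p_iq_i(1-q_i)^m}{t_i}.
\]
A \emph{Gittins search sequence} against $\bp$ selects a box of largest current index at every step, and $\cC_\bp$ is the set of these sequences. For an ordering $\sigma$ of the boxes, $\xi_{\sigma,\bp}\in\cC_\bp$ is the sequence that always selects, among the boxes of largest index, the one listed first in $\sigma$. The sequences $\xi_{\sigma,\bp}$ form a set $\hC_\bp$ with at most $n!$ elements.
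\end{definition}

Since every $q_i<1$, the largest current index is always positive. In particular, a sequence in $\cC_\bp$ never visits a box with $p_i=0$.

We use two textbook results without proof.
\begin{itemize}
\item \emph{The minimax theorem} \citep{vN}. For a finite real matrix $A$, we have $\min_{\mathbf{y}}\max_i(A\mathbf{y})_i=\max_{\bx}\min_j(\bx^{\top}A)_j$, where $\bx$ and $\mathbf{y}$ range over probability vectors.
\item \emph{Carath\'eodory's theorem} \citep[Section 17]{Rockafellar}. If a set lies in an affine space of dimension $d$, then each point of its convex hull is a convex combination of at most $d+1$ of its points.
\end{itemize}

The following lemma is classical. For completeness we prove it, using the pairwise comparison behind the scheduling rule of \citet{Smith}.

\begin{lemma}\label{lem:index}
If $\bp\in\Delta$ and $\xi\in\cC_\bp$, then $v(\bp,\xi)=v(\bp)$. Further, $v^*$ is finite and an optimal hiding strategy exists.
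\end{lemma}

\begin{proof}
Call the $(m+1)$st search of box $i$ the \emph{look} $a=(i,m)$, and put $t_a\equiv t_i$ and $g_a\equiv g_{i,m}(\bp)$. In any sequence containing look $a$, detection occurs at that look with probability $t_ag_a$. A sequence that omits a look of positive index fails forever with positive probability, so its payoff is infinite. For any other sequence $\xi$, write $a\preceq b$ if $\xi$ contains both looks and makes $a$ no later than $b$. Then
\begin{equation}\label{eq:pairs}
v(\bp,\xi)=\sum_{a\preceq b}t_at_b\,g_b\;\geq\;\sum_{\{a,b\}}t_at_b\min(g_a,g_b).
\end{equation}
The last sum runs over all unordered pairs of looks, with $a=b$ allowed; pairs containing an omitted look contribute zero. The indices of each box decrease to zero, so a sequence in $\cC_\bp$ makes exactly the looks of positive index, in nonincreasing order of index. It therefore attains equality in \eqref{eq:pairs}. This proves the first claim and shows that the last sum equals $v(\bp)$.

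Each term of that sum is continuous in $\bp$. The term for $a=(i,k)$ and $b=(j,m)$ is at most $Kr^{(k+m)/2}$, where $r\equiv\max_i(1-q_i)<1$ and $K\equiv\max_it_i^2/\min_it_i$. The sum thus converges uniformly, so $v(\bp)$ is finite and continuous, and attains its maximum on $\Delta$.
\end{proof}

\section{Existence of Optimal Search Strategies}\label{sec:exist}

In this section we prove the theorem. We first show that a vanishing perturbation of the hiding strategy acts as a fixed tie-breaking order.

\begin{lemma}\label{lem:perturb}
Let $\bp,\bx\in\Delta$, and put $\bp^\epsilon\equiv(1-\epsilon)\bp+\epsilon\bx$ for $\epsilon\in(0,1)$. Let $\sigma$ list the boxes with $p_i>0$ in nonincreasing order of $x_i/p_i$, followed by any remaining boxes. Then
\[
v(\bx,\xi_{\sigma,\bp})\leq\liminf_{\epsilon\downarrow0}v(\bx,\xi_{\sigma,\bp^\epsilon}).
\]
\end{lemma}

\begin{proof}
Fix a step of $\xi_{\sigma,\bp}$, and let $j$ be the box it selects. Write $g_i(\cdot)$ for the index of box $i$, given the searches made before that step. Each box $i\neq j$ falls into one of two cases.
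\begin{enumerate}
\item $g_j(\bp)>g_i(\bp)$. By continuity, $g_j(\bp^\epsilon)>g_i(\bp^\epsilon)$ for all small $\epsilon$.
\item $g_j(\bp)=g_i(\bp)$. Then $p_i,p_j>0$ and $j$ precedes $i$ in $\sigma$, so
\[
g_j(\bp^\epsilon)=\Big(1-\epsilon+\epsilon\frac{x_j}{p_j}\Big)g_j(\bp)
\geq\Big(1-\epsilon+\epsilon\frac{x_i}{p_i}\Big)g_i(\bp)=g_i(\bp^\epsilon),
\]
and $\sigma$ favours $j$ if equality holds.
\end{enumerate}
Hence, after the same searches, the rule defining $\xi_{\sigma,\bp^\epsilon}$ also selects $j$ for all small $\epsilon$. By induction on $N$, the two sequences share their first $N$ entries whenever $\epsilon$ is below some $\epsilon_N>0$.

Let $T_N$ be the expected time spent by $\xi_{\sigma,\bp}$ against $\bx$ if the search ends at detection or after $N$ steps, whichever comes first. Since $T_N$ depends only on the first $N$ entries, we have $T_N\leq v(\bx,\xi_{\sigma,\bp^\epsilon})$ for $\epsilon<\epsilon_N$. Let $\epsilon\downarrow0$ and then $N\to\infty$. By monotone convergence $T_N\uparrow v(\bx,\xi_{\sigma,\bp})$, and the lemma follows.
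\end{proof}

We can now prove the main result.

\begin{theorem}[\citealp{CLG}]\label{thm:main}
The game $G$ has value $v^*$, and both players have optimal strategies. Moreover, the following hold for every optimal hiding strategy $\bp^*$.
\begin{enumerate}
\item $p_i^*>0$ for $i=1,\ldots,n$.
\item Some mixture of at most $n$ elements of $\hC_{\bp^*}$ is optimal for the searcher.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:index}, $v^*$ is finite and optimal hiding strategies exist. Let $\bp^*$ be any one of them. Given $\bx\in\Delta$, define $\bp^\epsilon$ and $\sigma$ as in Lemma~\ref{lem:perturb} with $\bp=\bp^*$, and write $\xi^\epsilon\equiv\xi_{\sigma,\bp^\epsilon}$. By Lemma~\ref{lem:index},
\begin{equation}\label{eq:chain}
v^*\geq v(\bp^\epsilon)
=(1-\epsilon)\,v(\bp^*,\xi^\epsilon)+\epsilon\,v(\bx,\xi^\epsilon)
\geq(1-\epsilon)\,v^*+\epsilon\,v(\bx,\xi^\epsilon).
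\end{equation}
Thus $v(\bx,\xi^\epsilon)\leq v^*$ for every $\epsilon\in(0,1)$, and Lemma~\ref{lem:perturb} gives
\begin{equation}\label{eq:key}
\min_{\xi\in\hC_{\bp^*}}v(\bx,\xi)\leq v^*\qquad\text{for every }\bx\in\Delta.
\end{equation}

If $\bx$ is concentrated on box $i$, then \eqref{eq:key} yields $\xi\in\hC_{\bp^*}$ with $V_i(\xi)<\infty$. This sequence visits box $i$, so $p_i^*>0$, which is the first statement.

Every $\xi\in\hC_{\bp^*}$ satisfies $\sum_ip_i^*V_i(\xi)=v^*$ by Lemma~\ref{lem:index}. These finitely many vectors $V(\xi)$ therefore have finite entries and lie in one hyperplane of $\mathbb{R}^n$. Apply the minimax theorem to the matrix that has them as columns. By \eqref{eq:key}, some mixture $\eta$ of elements of $\hC_{\bp^*}$ has $V_i(\eta)\leq v^*$ for all $i$. Hence $G$ has value $v^*$ and $\eta$ is optimal. The hyperplane has dimension $n-1$, so by Carath\'eodory's theorem a mixture of at most $n$ elements of $\hC_{\bp^*}$ has the same vector $V(\eta)$, which is the second statement.
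\end{proof}

The second statement is Theorem 10 of \citet{CLG}. It includes their Theorem 6, because $\hC_{\bp^*}\subseteq\cC_{\bp^*}$. The first statement is the first part of their Proposition 3, which they establish beforehand by a separate argument. Our deduction of it resembles that of \citet[Lemma 2]{Lidbetter}, where the existence of an optimal search strategy is taken as given.

\section{A Property of Gittins Search Sequences}\label{sec:properties}

The proof of Theorem~\ref{thm:main} is complete, and it made no use of the convex hull lemma of \citet[Lemma 9]{CLG}. That lemma is of interest in its own right, since it also covers hiding strategies that are not optimal. It follows from the same argument.

\begin{proposition}[\citealp{CLG}]\label{prop:hull}
If $\bp\in\Delta$ has $p_i>0$ for all $i$, then $\{V(\xi):\xi\in\cC_\bp\}$ and $\{V(\xi):\xi\in\hC_\bp\}$ have the same convex hull.
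\end{proposition}

\begin{proof}
All these vectors have $\bp$-weighted average $v(\bp)$, so their entries are finite. Fix $\zeta\in\cC_\bp$. It suffices to find a mixture $\eta$ of elements of $\hC_\bp$ with $V(\eta)=V(\zeta)$. For $\bx\in\Delta$, with $\bp^\epsilon$ and $\sigma$ as in Lemma~\ref{lem:perturb}, the counterpart of \eqref{eq:chain} is
\[
(1-\epsilon)\,v(\bp)+\epsilon\,v(\bx,\zeta)=v(\bp^\epsilon,\zeta)\geq v(\bp^\epsilon)
\geq(1-\epsilon)\,v(\bp)+\epsilon\,v(\bx,\xi_{\sigma,\bp^\epsilon}).
\]
Lemma~\ref{lem:perturb} now gives $v(\bx,\xi_{\sigma,\bp})\leq v(\bx,\zeta)$. By the minimax theorem for the matrix with columns $V(\xi)-V(\zeta)$, $\xi\in\hC_\bp$, some mixture $\eta$ of these sequences has $V_i(\eta)\leq V_i(\zeta)$ for all $i$. The two sides have the same $\bp$-weighted average and all weights are positive, so $V(\eta)=V(\zeta)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

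Both the existence of an optimal search strategy and its simple form follow from the single inequality \eqref{eq:key}. The proof needs no auxiliary game, no closedness of payoff sets, no analysis of extreme points and no minimax theorem for infinite games. It also explains why fixed orderings suffice. Changing the hiding probabilities multiplies all the indices of a box by the same factor, so a small change settles every tie between two given boxes in the same way.

The argument does not locate an optimal hiding strategy. That task is addressed by the algorithm of \citet{CL}.

\end{document}
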